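# EXACT PENALIZATION AND DIMENSION-FREE ORACLE BOUNDS FOR UNRELAXED SECOND ORDER DOMINANCE CONSTRAINTS WITH CONCAVE–CONVEX OUTCOMES AND LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous distributions, algorithms for second order stochastic dominance constraints usually discard the extreme thresholds or tolerate a small violation. We give a randomized method which, with high probability, returns an $\epsilon$-optimal point satisfying the constraint exactly at every threshold. The random vector must have a log-concave density. The outcome must be concave in the decision, and convex and Lipschitz in the random vector. We also assume a known benchmark distribution, moment bounds on the subgradients, and a Slater margin for the means of the lower $\alpha$-tails. The required margin is constant for bounded support, of order $\sqrt{\log(e/\alpha)}$ for Gaussian data, and of order $\log(e/\alpha)$ for arbitrary log-concave data. The method uses a first order oracle and draws from Gaussian reweightings of the data distribution. The number of calls and draws is polynomial in the relative accuracy and a Slater condition number, with no further dependence on either dimension. In contrast, methods confined to independent scenarios can require exponentially or unboundedly many of them. If convexity in the random vector is replaced by concavity, every method needs exponentially many calls in the worst case.

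**Key words.** stochastic dominance, Slater constraint qualification, exact penalization, log-concave distribution, rare events, oracle complexity

**AMS subject classifications.** 90C15, 90C25, 90C60, 65C05

## 1. Introduction

Second order stochastic dominance allows a decision maker to insist on beating a benchmark without naming a utility function. For integrable random variables $Z$ and $Y$, the relation $Z\succeq_2Y$ means

$$\mathbb E(\eta-Z)_+\le \mathbb E(\eta-Y)_+\qquad\text{for all }\eta\in\mathbb R. \tag{1.1}$$

Dentcheva and Ruszczyński [7] turned this relation into a constraint:

$$\min_{x\in\mathcal X}\ f(x):=\mathbb E F(x,\xi)\qquad\text{s.t.}\qquad G(x,\xi)\succeq_2 Y. \tag{1.2}$$

Here $\mathcal X\subset\mathbb R^n$ is convex and compact with diameter $D>0$. The vector $\xi$ has distribution $P$ and closed support $\Xi\subset\mathbb R^m$. The function $F$ is convex in $x$, the function $G$ is concave in $x$, and all expectations in the model are finite.

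Both sides of (1.1) tend to zero as $\eta\to-\infty$, so the constraint never has uniform slack. The usual remedy is to change the problem. One may restrict $\eta$ to an interval, as in the duality theory of [7], the penalization scheme of [19] and the stochastic gradient methods of [4, 6]. One may also allow a small violation, as in [8, 15]. Neither relaxation guarantees dominance in the far lower tail.

Sun, Xu, Meskarian and Wang [24] showed that relaxation can be avoided when $\xi$ takes finitely many values. They reformulated the constraint so that a Slater constraint qualification (SCQ) can hold, and derived exact penalties and first order algorithms. They asked whether exact penalization extends to continuous distributions, and proposed developing algorithms for that case with a view to stochastic approximation.

The main difficulty is algorithmic. An exact penalty has to respond to events of arbitrarily small probability, while an independent sample sees an event of probability $\alpha$ only after about $1/\alpha$ draws. We show that, for a broad class of problems, the cost of examining a tail need not depend on $\alpha$ at all. The contributions are as follows.

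- We solve (1.2) without relaxation when $P$ is log-concave and $G$ is convex and $L$-Lipschitz in $\xi$. Suppose that the moment and access conditions of Section 3 hold, and that SCQ (2.4) holds with margin $\delta\le L$ in one of three explicit scales. Let $B$ be the bound in Assumption 3.1 on the variation of the objective. Then an exactly feasible, $\epsilon$-optimal point is found with high probability after
$$\widetilde O(K^{11})\ \text{ oracle calls and draws},\qquad K=\frac{L}{\delta}\cdot\frac{B}{\epsilon}$$
(Theorem 5.1). The dimensions $n$ and $m$ enter only through these constants.
- The main step is to compute the mean of the worst $\alpha$-fraction of outcomes, together with a cutting plane for it. For accuracy $\gamma$ relative to the scale of that tail, we use $\widetilde O(\gamma^{-8})$ calls and draws, uniformly in $\alpha\in(0,1]$ and in the dimensions (Theorem 4.1). Only $\widetilde O(1/\gamma)$ values of $\alpha$ have to be examined (Theorem 3.1).
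- We show that sample average approximation and classical stochastic approximation admit no such bound. No method admits one if $G$ is concave rather than convex in $\xi$ (Theorem 6.1).

To our knowledge, this is the first polynomial oracle bound for exact feasibility in (1.2) over a general class of continuous distributions. We do not claim that the exponent is optimal, and we report no numerical experiments.

Several ingredients come from earlier work. Measuring dominance by differences of tail means is due, for finite distributions, to Fábián, Mitra, Roman and Zverovich [11]. Our exact penalty theorem applies Robinson's argument [23] to a weighted version of their measure. Random walks were used for probabilistic constraints by Kannan, Mount and Tayur [16]. The available high accuracy samplers have costs that grow with the dimension [20] or with the Lipschitz constant of the potential [13]. In our application that constant can be unbounded as $\alpha\downarrow0$.

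We avoid this growth by showing that accurate sampling is unnecessary: a relative entropy error equal to a small multiple of $\log(e/\alpha)$ is enough. Our sampler adds a subgradient step to the proximal sampler of [5, 18]. Its error bound has the form obtained for Langevin methods by Durmus, Majewski and Miasojedow [9], and the proof uses the shifted coupling technique of Altschuler and Chewi [1]. We locate a tail by thermodynamic integration [12].

Section 2 presents the SCQ and the penalty. Section 3 reduces the continuum of tails to a finite set, and Section 4 constructs the cutting planes. Section 5 gives the algorithm and the main theorem. Section 6 contains the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb E_Q$ for expectation under $Q$, and $\mathbb E$ for expectation under the original distribution. The notation $Q\le cP$ means that the probability measure $Q$ has density at most $c$ with respect to $P$. The quadratic Wasserstein distance is $W_2$. Relative entropy is $\mathrm{KL}$, and we often use its variational inequality

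$$\mathbb E_QZ\le \mathrm{KL}(Q\|\nu)+\log\mathbb E_\nu e^Z. \tag{1.3}$$

Constants in $O(\cdot)$ are absolute. The symbol $\widetilde O(\cdot)$ also hides fixed powers of the logarithms of the accuracy parameter and of the inverse failure probability. For $0<\gamma\le1/2$ we put $\tilde\gamma=\gamma\log(1/\gamma)$.

## 2. Slater constraint qualification and exact penalization

For an integrable $Z$ and a *level* $t\ge0$, let

$$\varphi_Z(t)=\inf\{\eta:\Pr(Z\le\eta)\ge e^{-t}\},\qquad M_t(Z)=\int_0^\infty\varphi_Z(t+u)e^{-u}\,du. \tag{2.1}$$

Thus $M_t(Z)$ is the mean of the worst $e^{-t}$-fraction of outcomes. It is continuous and nonincreasing in $t$, and $M_0(Z)=\mathbb EZ$. It is known [21] that $Z\succeq_2Y$ if and only if $M_t(Z)\ge M_t(Y)$ for all $t\ge0$. If $Z$ is a function of $\xi$, then also

$$M_t(Z)=\min_{Q\le e^tP}\mathbb E_QZ=\sup_\eta\{\eta-e^t\,\mathbb E(\eta-Z)_+\}. \tag{2.2}$$

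Each level needs its own unit of measurement.

**Definition 2.1.** A *scale* of $P$ is a nondecreasing function $r:[0,\infty)\to(0,\infty)$ such that $r(t)/(1+t)$ is nonincreasing and $W_2(Q,P)\le r(t)$ whenever $Q\le e^tP$.

We use three scales.

- **(S1)** If $\Xi$ is bounded, take $r(t)=\operatorname{diam}\Xi$.
- **(S2)** If $P$ is standard Gaussian, take $r(t)=\sqrt{2(1+t)}$. This is a scale by Talagrand's inequality [25]. Other Gaussian distributions reduce to this one by an affine substitution.
- **(S3)** If $P$ is any log-concave distribution, take $r(t)=c\sigma(1+t)$, where $\sigma^2=\mathbb E\|\xi-\mathbb E\xi\|^2$ and $c$ is a sufficiently large absolute constant.

To verify (S3), center $\xi$. Borell's lemma [3] gives $(\mathbb E\|\xi\|^{2j})^{1/(2j)}=O(j\sigma)$ for $j\ge1$. With $j=1+t$ and $Q\le e^tP$, we obtain $\mathbb E_Q\|\xi\|^2\le(e^t\mathbb E\|\xi\|^{2j})^{1/j}=O(j^2\sigma^2)$. Finally, $W_2(Q,P)\le(\mathbb E_Q\|\xi\|^2)^{1/2}+\sigma$.

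Define

$$h_t(x)=\frac{M_t(Y)-M_t(G(x,\cdot))}{r(t)},\qquad h(x)=\sup_{t\ge0}h_t(x). \tag{2.3}$$

These functions are convex by (2.2), and $x\in\mathcal X$ is feasible for (1.2) exactly when $h(x)\le0$. We say that the *SCQ holds with margin* $\delta>0$ if some $x_0\in\mathcal X$ satisfies

$$M_t(G(x_0,\cdot))\ge M_t(Y)+\delta r(t)\qquad\text{for all }t\ge0. \tag{2.4}$$

In case (S1), this says that $G(x_0,\xi)$ still dominates $Y$ after a positive constant is subtracted. Consider, for instance, the continuous version of [24, Example 5.1], with $\xi$ uniform on $[2,3]$, $G=x\xi-x^2/2$ and $Y=G(1,\xi)$. It satisfies (2.4) with $x_0=2$ and $\delta=1/2$.

In case (S2), if $G(x_0,\xi)$ and $Y$ are normal, the SCQ asks for a strictly larger mean and a strictly smaller variance. In both unbounded cases it requires $M_t(Y)$ to decrease at least as fast as a multiple of $-r(t)$.

The following theorem holds for any distribution and any positive function $r$. Let $f^*$ be the optimal value of (1.2).

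**Theorem 2.1.** *Assume (2.4) and $\sup_{\mathcal X}f-\inf_{\mathcal X}f\le B$.*

*(i) We have $f(x)+(B/\delta)h(x)_+\ge f^*$ on $\mathcal X$. Hence, for $\rho>B/\delta$, the minimizers of $f+\rho h_+$ over $\mathcal X$ are exactly the solutions of (1.2).*

*(ii) Let $0<\epsilon\le B$ and set*

$$\rho=\frac{2B}{\delta},\qquad\omega=\frac{\epsilon}{2\rho},\qquad\vartheta(x)=f(x)+\rho\,(h(x)+\omega)_+. \tag{2.5}$$

*Every $\hat x\in\mathcal X$ with $\vartheta(\hat x)\le\inf_{\mathcal X}\vartheta+\epsilon/4$ is feasible for (1.2) and satisfies $f(\hat x)\le f^*+\epsilon$.*

*Proof.* Part (i). It suffices to consider $a=h(x)\in(0,\infty)$. The point $(\delta x+ax_0)/(\delta+a)$ is feasible by convexity of $h$. Its objective value is at most $f(x)+aB/\delta$, which proves the inequality. For $\rho>B/\delta$, every infeasible point therefore has penalized value greater than $f^*$.

Part (ii). Note that $\omega\le\delta/4$. For feasible $x$, the point $(1-\omega/\delta)x+(\omega/\delta)x_0$ has $h\le-\omega$ and objective value at most $f(x)+\epsilon/4$. Hence

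$$f(\hat x)\le\vartheta(\hat x)\le f^*+\epsilon/2.$$

If $h(\hat x)>0$, then Part (i) gives $\vartheta(\hat x)>f^*+\rho\omega=f^*+\epsilon/2$, a contradiction. □

## 3. Tail means under log-concave distributions

We now specify the class of problems and the information available to an algorithm.

**Assumption 3.1.** *The distribution $P$ has a log-concave density, $r$ is a scale of $P$, and $G(x,\cdot)$ is convex on $\Xi$ for every $x\in\mathcal X$. An oracle call at $(x,\xi)\in\mathcal X\times\Xi$ returns $G(x,\xi)$ and measurable sub- or supergradients $\nabla_xF$, $\nabla_xG$, $\nabla_\xi G$. For known $B,L>0$ they satisfy*

$$D^2\,\mathbb E\|\nabla_xF(x,\xi)\|^2\le B^2,\qquad\|\nabla_\xi G(x,\xi)\|\le L,\qquad D\|\nabla_xG(x,\xi)\|\le\kappa(\xi),$$

*where $\kappa$ is $L$-Lipschitz and $\mathbb E\kappa^2\le L^2r(0)^2$.*

In particular, $f$ varies by at most $B$ on $\mathcal X$, and $\mathbb EG(\cdot,\xi)$ varies by at most $Lr(0)$.

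The convexity requirement holds for outcomes affine in $\xi$, such as the portfolio return with transaction costs in [24, Example 5.2]. It also holds for long positions in convex payoffs, and for two-stage profits $\max\{\xi^Ty:Wy\le b-Ax\}$ with uncertain prices. It does not hold for the uncertain demand model of [24, Example 5.3].

We take $P$, $r$ and the distribution of $Y$ as known. A *draw* is a sample from $P$ or from one of the distributions

$$P_{y,\tau}(d\xi)\ \propto\ e^{-\|\xi-y\|^2/(2\tau)}P(d\xi),\qquad y\in\mathbb R^m,\ \tau>0. \tag{3.1}$$

Draws involve neither $F$ nor $G$. For standard Gaussian $P$, distribution (3.1) is normal with mean $y/(1+\tau)$ and covariance $\tau I/(1+\tau)$. For independent coordinates it is a product of one-dimensional distributions. In general it is log-concave and can be approximated by the methods of [20]. Errors in total variation simply add to the failure probability.

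We use three standard facts.

- **(P)** Marginals of log-concave functions are log-concave [22].
- **(T)** Let $\mu$ have density $e^{-U}$, where $U-\|\cdot\|^2/(2\tau)$ is convex and may take the value $+\infty$. Then $W_2^2(Q,\mu)\le2\tau\,\mathrm{KL}(Q\|\mu)$ for all $Q$. Moreover, $\log\mathbb E_\mu e^{V-\mathbb E_\mu V}\le\tau\lambda^2/2$ for every $\lambda$-Lipschitz $V$ [2, 17].
- **(M)** If a random vector satisfies $\mathbb E\|Z-\mathbb EZ\|^2\le v^2$, its mean can be estimated within $a$, with failure probability $p\le1/2$, from $O((1+v^2/a^2)\log(1/p))$ independent copies [14].

Let $\mathcal C$ denote the class of convex $1$-Lipschitz functions on $\Xi$.

**Lemma 3.1.** *Let $P$ have a log-concave density and let $r$ be a scale of $P$.*

*(i) If $g$ is $1$-Lipschitz and $Q\le e^tP$, then $|\mathbb E_Qg-\mathbb Eg|\le r(t)$. Moreover,*
$$P\big(|g-\mathbb Eg|>r(0)(1+u)\big)\le2e^{-u}\qquad(u\ge0).$$

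*(ii) If $g\in\mathcal C$, then $\varphi_g(t)$ and $M_t(g)$ are convex in $t$. For $t\ge1$, both are Lipschitz on $[t,\infty)$ with constant $8r(t)/(1+t)$.*

*(iii) If $g\in\mathcal C$, $0<\gamma\le1/2$, $t,t'\ge0$ and $|t'-t|\le\gamma(1+t)$, then $|M_{t'}(g)-M_t(g)|=O(\tilde\gamma r(t))$.*

*Proof.* Part (i). The first claim follows from Definition 2.1. If the event $\{g-\mathbb Eg>r(u)\}$ had probability at least $e^{-u}$, conditioning on it would contradict that claim. The same holds for $-g$, and $r(u)\le r(0)(1+u)$.

Part (ii). By (P), $\log P(g\le\eta)$ is concave in $\eta$. The epigraph of $\varphi_g$ is the convex set $\{(t,\eta):t\ge0,\ \log P(g\le\eta)\ge-t\}$. Hence $\varphi_g$ is convex, and so is $M_t(g)$ by (2.1).

We have $P(g\ge\varphi_g(1/2))\ge1-e^{-1/2}>e^{-1}$, so Part (i) gives $\varphi_g(1/2)\le\mathbb Eg+r(1)$. Also $\varphi_g(t)\ge M_t(g)\ge\mathbb Eg-r(t)$. For $t\ge1$, the absolute slope of $\varphi_g$ beyond $t$ is therefore at most
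$$\frac{2r(t)}{t-1/2}\le\frac{8r(t)}{1+t}.$$
Formula (2.1) transfers this bound to $M_t(g)$.

Part (iii). For $t\ge3$, apply Part (ii) at $\min\{t,t'\}\ge(t-1)/2$. For $t<3$, convexity bounds the difference by $M_0(g)-M_d(g)$, where $d=4\gamma$. Write $P=e^{-d}Q+(1-e^{-d})Q'$, where $Q$ attains $M_d(g)$ in (2.2). Then
$$M_0(g)-M_d(g)=(e^d-1)(\mathbb E_{Q'}g-\mathbb Eg)\le(e^d-1)\,r\big(-\log(1-e^{-d})\big)=O(\tilde\gamma r(0)).\qquad\square$$

The next theorem replaces the half-line of levels by a small set. The selected levels can be arbitrarily large, which is why Section 4 must provide a bound uniform in $t$.

**Theorem 3.1.** *Let Assumption 3.1 hold with one of the scales (S1)–(S3), and let (1.2) be feasible. Suppose that a number $a$ satisfies $|a-\mathbb EG(x,\xi)|\le2Lr(0)$ on $\mathcal X$. For $0<\gamma<1/2$ one can select, without oracle calls, a set $\mathcal T$ of $\widetilde O(1/\gamma)$ levels such that*

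$$(h(x)+\omega)_+\le\max\Big\{0,\ \max_{t\in\mathcal T}h_t(x)+\omega\Big\}+\gamma L \tag{3.2}$$

*for all $x\in\mathcal X$ and $\omega\in[0,L]$.*

*Proof.* Normalize $L=1$. It suffices to obtain the error $O(\tilde\gamma)$, since $\gamma$ can then be reduced by a logarithmic factor. Write $h_t(x)=u_x(t)-b(t)$, where
$$u_x(t)=\frac{a-M_t(G(x,\cdot))}{r(t)},\qquad b(t)=\frac{a-M_t(Y)}{r(t)}.$$
The function $b$ is known and continuous. Lemma 3.1(i) gives $-2\le u_x\le3$, and the existence of a feasible point gives $b\ge-2$.

Levels with $b(t)>4$ have $h_t(x)<-1$ and do not affect (3.2). For every other level $t$, we shall find $t'\in\mathcal T$ with $h_{t'}\ge h_t-O(\tilde\gamma)$ on $\mathcal X$. Below, $j$ ranges over the integers with $-2\le j\gamma\le5$, and levels that do not exist are omitted.

*Case (S1).* By compactness, there is $t_0$ such that every ball of radius $\gamma r(0)$ centered in $\Xi$ has probability at least $e^{-t_0}$. Conditioning on a ball around a minimizer gives $M_{t_0}(g)\le\min_\Xi g+\gamma r(0)$ for $g\in\mathcal C$. Since $b$ is nondecreasing, $h_{t_0}\ge h_t-\gamma$ for $t\ge t_0$. It remains to treat $t\le t_0$.

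Let $\mathcal T$ consist of the levels $t_j=\max\{t\le t_0:b(t)\le j\gamma\}$. Given $t\le t_0$, take $j=\lceil b(t)/\gamma\rceil$. Then $t_j\ge t$ and $b(t_j)\le b(t)+\gamma$. Since $u_x$ is nondecreasing, $h_{t_j}\ge h_t-\gamma$.

*Cases (S2) and (S3).* We first show that for each $g\in\mathcal C$ there is a nonincreasing function $d_g$ with

$$\mathbb Eg-M_t(g)=r(t)d_g(t)+O(r(0))\qquad(t>1). \tag{3.3}$$

In case (S3), take $d_g(t)=(M_1(g)-M_t(g))/((t-1)r(0))$. By convexity it is nonincreasing and lies between $0$ and $(M_0(g)-M_1(g))/r(0)\le2$. Since $r(t)=(1+t)r(0)$, this proves (3.3).

In case (S2), let $Z$ be standard normal on $\mathbb R$, and let $v$ be the nondecreasing function for which $v(Z)$ has the distribution of $g$. Ehrhard's inequality [10] says that the normal quantile of $P(g\le\eta)$ is concave in $\eta$, so $v$ is convex. Gaussian isoperimetry [17] implies that $v$ is $1$-Lipschitz. By the usual normal tail bounds, conditionally on its lowest $e^{-t}$-fraction, $Z$ has mean distance $O(1)$ from $-\sqrt{2t}$. Thus
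$$M_t(g)=v(-\sqrt{2t})+O(1)\qquad(t\ge0).$$
The secant slope $d_g(t)=(v(0)-v(-\sqrt{2t}))/\sqrt{2t}$ lies in $[0,1]$ and is nonincreasing, so (3.3) follows.

Now define $t_0$ by $r(t_0)=r(0)/\gamma$, so that $1<t_0\le\gamma^{-2}$. By (3.3), each $u_x$ is within $O(\gamma)$ of a nonincreasing function on $[t_0,\infty)$. Put into $\mathcal T$ the levels $t_j=\min\{t\ge t_0:b(t)\le j\gamma\}$. For $t\ge t_0$ and $j=\lceil b(t)/\gamma\rceil$, we have $t_j\le t$, and hence $h_{t_j}\ge h_t-O(\gamma)$.

Finally, divide $[0,t_0]$ into $\widetilde O(1/\gamma)$ closed intervals on each of which $1+t$ varies by a factor of at most $1+\gamma$. By Lemma 3.1(iii), $u_x$ varies by $O(\tilde\gamma)$ on each interval. Add to $\mathcal T$ one minimizer of $b$ from each interval. □

## 4. Cutting planes at an arbitrary level

### 4.1. Generating adverse scenarios

Let $V$ be convex on $\Xi$, with subgradients $\nabla V$ of norm at most $\lambda$. The following procedure approximates the distribution $\nu\propto e^{-V}P$.

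**Algorithm 4.1** (Scenario generation, with parameters $\lambda,R,T$).

*Step 1.* Set $\tau=R/(\lambda\sqrt T)$ and draw $z_0$ from $P$.

*Step 2.* For $k=1,\dots,T$, take an independent standard Gaussian vector $\zeta_k$ and set
$$y_k=z_{k-1}+\sqrt\tau\,\zeta_k,\qquad\xi_k\sim P_{y_k,\tau},\qquad z_k=\xi_k-\tau\nabla V(\xi_k).$$

*Step 3.* Return $\xi_T$.

**Lemma 4.1.** *Suppose that $P$ has a log-concave density and $W_2(\nu,P)\le R$. Then the distribution $Q$ of $\xi_T$ satisfies*
$$\mathrm{KL}(Q\|\nu)\le\frac{\lambda R\,(3+\log T)}{2\sqrt T},\qquad W_2(Q,P)\le4R.$$

*Proof.* Write $P_y=P_{y,\tau}$ and $\nu_y\propto e^{-V}P_y$.

*A one-step estimate.* Let
$$Z_0(y)=\mathbb Ee^{-\|\xi-y\|^2/(2\tau)},\qquad Z_V(y)=\mathbb Ee^{-V(\xi)-\|\xi-y\|^2/(2\tau)}.$$
By (P), $\log Z_V$ is concave. Its gradient at $y'$ is $(\mathbb E_{\nu_{y'}}\xi-y')/\tau$. Expanding the squares, and then using concavity and Jensen's inequality, gives

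$$\begin{aligned}\mathrm{KL}(\nu_{y'}\|P_y)&=\frac{\|y-y'\|^2}{2\tau}-\mathbb E_{\nu_{y'}}V+\log Z_0(y)-\log Z_V(y')-\nabla\log Z_V(y')^T(y-y')\\&\le\frac{\|y-y'\|^2}{2\tau}-\mathbb E_{\nu_{y'}}V+\log\frac{Z_0(y)}{Z_V(y)}\\&\le\frac{\|y-y'\|^2}{2\tau}-\mathbb E_{\nu_{y'}}V+\mathbb E_{P_y}V.\end{aligned}$$

By (T), an optimal coupling of $\xi\sim P_y$ and $X\sim\nu_{y'}$ satisfies
$$\mathbb E\|\xi-X\|^2\le\|y-y'\|^2+2\tau\,\mathbb E[V(\xi)-V(X)].$$
Since $\nabla V(\xi)^T(\xi-X)\ge V(\xi)-V(X)$, the subgradient step cancels the last term:

$$\mathbb E\|\xi-\tau\nabla V(\xi)-X\|^2\le\|y-y'\|^2+\tau^2\lambda^2. \tag{4.1}$$

*An auxiliary process.* Couple $X_0\sim\nu$ optimally with $z_0$. For numbers $\theta_k\in[0,1]$, define
$$y_k'=X_{k-1}+\theta_k(z_{k-1}-X_{k-1})+\sqrt\tau\,\zeta_k.$$
Let $X_k\sim\nu_{y_k'}$ be coupled with $\xi_k$ as in (4.1). Then $d_k=\mathbb E\|z_k-X_k\|^2$ satisfies

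$$d_0\le R^2,\qquad d_k\le(1-\theta_k)^2d_{k-1}+\tau^2\lambda^2. \tag{4.2}$$

If all $\theta_k$ vanish, the auxiliary process is a stationary Gibbs sampler with $X_k\sim\nu$. In this case $d_T\le2R^2$. As $\|\xi_T-z_T\|\le R$, we get $W_2(Q,\nu)\le3R$, which proves the second assertion.

*The entropy bound.* Now take $\theta_k=1/(T-k+1)$, so that $y_T'=y_T$. Put $e_k=d_k/(T-k)^2$ for $k<T$. By (4.2), $e_k\le e_{k-1}+\tau^2\lambda^2/(T-k)^2$, and therefore
$$\sum_{k=0}^{T-1}e_k\le\frac{R^2}{T}+\tau^2\lambda^2(1+\log T).$$

The auxiliary process differs from the stationary one only by shifts of its Gaussian increments. The $k$th shift has mean square $e_{k-1}$. The chain rule and the convexity of relative entropy give
$$\mathrm{KL}\big(\operatorname{law}(y_T)\,\big\|\,\nu*N(0,\tau I)\big)\le\frac1{2\tau}\sum_{k=0}^{T-1}e_k.$$

The stationary process passes from $y$ to a sample of $\nu$ through $\nu_y$, whereas the algorithm uses $P_y$. By (T),
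$$\mathrm{KL}(P_y\|\nu_y)=\mathbb E_{P_y}V+\log\mathbb E_{P_y}e^{-V}\le\tau\lambda^2/2.$$
Another application of the chain rule yields $\mathrm{KL}(Q\|\nu)\le R^2/(2\tau T)+\tau\lambda^2(2+\log T)/2$. Substituting the value of $\tau$ completes the proof. □

### 4.2. Locating the tail

In this and the next subsection, Assumption 3.1 is in force and we normalize $L=1$. Fix $x\in\mathcal X$, a level $t\ge0$, and a tolerance $\gamma$ below a sufficiently small absolute constant. Write

$$g=G(x,\cdot),\qquad s=1+t,\qquad r=r(t),\qquad\lambda=\frac{s}{\gamma r}.$$

For $\eta\in\mathbb R$ and $\beta\ge0$, define

$$\Phi(\eta,\beta)=-\log\mathbb Ee^{-\beta(g-\eta)_+},\qquad\frac{d\nu_{\eta,\beta}}{dP}=e^{\Phi(\eta,\beta)-\beta(g-\eta)_+}. \tag{4.3}$$

Then $\nu_{\eta,\beta}\le e^{\Phi(\eta,\beta)}P$ and $0\le\Phi(\eta,\beta)\le\beta\,\mathbb E(g-\eta)_+$. The function $\Phi$ is nondecreasing in $\beta$, and nonincreasing and $\beta$-Lipschitz in $\eta$. Our aim is to find $\eta$ with $\Phi(\eta,\lambda)$ close to $t$.

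Let $J$ be the least integer with $(1+\gamma)^{1-J}\le\gamma^2$, so that $1/\gamma\le J=\widetilde O(1/\gamma)$. Put
$$\beta_j=\lambda(1+\gamma)^{j-J},\qquad\chi=\frac{\gamma s}{J}\le\gamma^2s,\qquad H=2s+\log J.$$

Let $T$ be the least positive integer with $3(3+\log T)/(2\sqrt T)\le\gamma^2/J$. Thus $T=\widetilde O(\gamma^{-6})$, independently of $t$. For $\beta\le\lambda$, let $Q_{\eta,\beta}$ be the output distribution of Algorithm 4.1 for $V=\beta(g-\eta)_+$, with parameters $\lambda$, $R=3r$ and $T$. Since $r(2s)\le3r$, Lemma 4.1 gives

$$\Phi(\eta,\beta)\le2s\quad\Longrightarrow\quad\mathrm{KL}(Q_{\eta,\beta}\|\nu_{\eta,\beta})\le\chi\ \text{ and }\ W_2(Q_{\eta,\beta},P)\le12r. \tag{4.4}$$

The error $\chi$ grows with $t$. At large levels the two distributions may therefore be almost mutually singular.

**Algorithm 4.2** (A cut at level $t$). Each estimate below is made with failure probability $p'$.

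*Step 1.* Use (M) to find $a$ with $|a-\mathbb Eg|\le r(0)$. Set
$$\eta_-=a-4r,\qquad\eta_+=a+r(0)\big(3+2\log(1/\gamma)\big).$$

*Step 2.* While $\eta_+-\eta_->\gamma^2r$, do the following. Let $\eta$ be the midpoint. For $j=1,\dots,J$, let $\bar Z_j$ be the average of
$$\min\{\beta_j(g(\xi)-\eta)_+,\,H\}$$
over $N=\lceil J(2+\log J)^2\log(2/p')\rceil$ independent samples from $Q_{\eta,\beta_j}$. Put $\widehat\Phi=\gamma\sum_j\bar Z_j$. If $\widehat\Phi\ge t$, set $\eta_-=\eta$; otherwise set $\eta_+=\eta$.

*Step 3.* Let $Q=Q_{\eta_+,\lambda}$. Use (M) to find $v$ and $w$ with
$$|v-\mathbb E_Qg|\le\gamma r,\qquad\|w-\mathbb E_Q\nabla_xG(x,\cdot)\|\le\gamma r/D.$$
Return the affine function $c(u)=v+w^T(u-x)$.

Step 2 makes $O(\log(1/\gamma))$ passes.

**Lemma 4.2.** *Except with probability $O(p'\log(1/\gamma))$, Step 2 ends with*
$$|\Phi(\eta_+,\lambda)-t|=O(\gamma s).$$

*Proof.* We first check the initial interval. Lemma 3.1(i) gives $\mathbb E(g-\eta_+)_+\le\gamma^2r$, so $\Phi(\eta_+,\lambda)\le\gamma s$.

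Suppose that $\Phi(\eta_-,\lambda)<t$, and let $\nu=\nu_{\eta_-,\lambda}$. Then $\nu\le e^tP$. Since $\mathrm{KL}(\nu\|P)\ge0$, we also have $\mathbb E_\nu(g-\eta_-)_+\le t/\lambda\le\gamma r$. Hence
$$\mathbb Eg-r\le\mathbb E_\nu g\le\eta_-+\gamma r\le\mathbb Eg-2r,$$
which is impossible. Thus $\Phi(\eta_-,\lambda)\ge t$.

Now fix a midpoint $\eta$, and abbreviate $A=(g-\eta)_+$ and $\Phi_j=\Phi(\eta,\beta_j)$. Since $\mathbb EA=O(r)$ and $\beta_1\le\gamma^2\lambda$, we have $\Phi_1=O(\gamma s)$. Let $i\ge1$ be the largest index not exceeding $J$ with $\Phi_i\le2s$.

For $1\le j\le i$, put $Q_j=Q_{\eta,\beta_j}$ and $\mu_j=\mathbb E_{Q_j}A$. By (4.3) and (4.4),
$$\beta_j\mu_j+\mathrm{KL}(Q_j\|P)\le\Phi_j+\chi.$$
By (1.3), $\Phi(\eta,\beta)\le\beta\mu_j+\mathrm{KL}(Q_j\|P)$ for every $\beta\ge0$. Hence
$$\Phi(\eta,\beta)\le\Phi_j+(\beta-\beta_j)\mu_j+\chi.$$
Taking $\beta=\beta_{j+1}$ and $\beta=\beta_{j-1}$ yields
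$$\Phi_{j+1}-\Phi_j-\chi\ \le\ \gamma\beta_j\mu_j\ \le\ (1+\gamma)(\Phi_j-\Phi_{j-1}+\chi).$$
We sum over $j\le i$ and use $J\chi=\gamma s$ to obtain

$$\Phi_{i+1}-O(\gamma s)\ \le\ \gamma\sum_{j\le i}\beta_j\mu_j\ \le\ \Phi_i+O(\gamma s). \tag{4.5}$$

Next we account for truncation and sampling. Since $\mathbb E_{\nu_{\eta,\beta_j}}e^{\beta_jA}=e^{\Phi_j}$, inequality (1.3) gives, for $j\le i$,
$$\mathbb E_{Q_j}(\beta_jA-H)_+\le\chi+\log(1+e^{\Phi_j-H})\le\chi+1/J.$$
Truncation therefore changes the middle term of (4.5) by $O(\gamma s)$. By Hoeffding's inequality, $\gamma\sum_{j\le i}\bar Z_j$ differs from its mean by more than $\gamma s$ with probability at most $2\exp(-2Ns^2/(JH^2))\le p'$.

Outside this event there are two cases. If $i=J$, then $|\widehat\Phi-\Phi(\eta,\lambda)|=O(\gamma s)$. If $i<J$, then $\Phi(\eta,\lambda)\ge\Phi_{i+1}>2s$. The terms $\bar Z_j$ with $j>i$ are nonnegative, so in this case $\widehat\Phi\ge2s-O(\gamma s)>t$.

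In both cases the update preserves the inequalities
$$\Phi(\eta_-,\lambda)\ge t-O(\gamma s),\qquad\Phi(\eta_+,\lambda)\le t+O(\gamma s),$$
with constants independent of the number of passes. At termination these two values differ by at most $\lambda\gamma^2r=\gamma s$. □

### 4.3. Validity of the cut

The distribution $Q$ in Step 3 need not satisfy $Q\le e^tP$. The next lemma shows that it nevertheless acts as an approximate minimizer in (2.2), as long as it is tested on convex Lipschitz functions.

**Lemma 4.3.** *Suppose that $t'=\Phi(\eta,\lambda)$ satisfies $|t'-t|=O(\gamma s)$. Then $Q=Q_{\eta,\lambda}$ satisfies*
$$\mathbb E_Q\psi\ge M_t(\psi)-O(\tilde\gamma r)\quad\text{for all }\psi\in\mathcal C,\qquad\mathbb E_Qg\le M_t(g)+O(\tilde\gamma r).$$

*Proof.* Let $\nu=\nu_{\eta,\lambda}$. We have $\nu\le e^{t'}P$ and $r(t')/(1+t')=O(r/s)$. By (4.4), $\mathrm{KL}(Q\|\nu)\le\chi$. In view of Lemma 3.1(iii), it suffices to prove both inequalities with $M_{t'}$ in place of $M_t$.

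For $\psi\in\mathcal C$, put $\bar\psi=\min\{\psi,\varphi_\psi(t')\}$. We claim that

$$|\mathbb E_Q\bar\psi-\mathbb E_\nu\bar\psi|=O(\gamma r). \tag{4.6}$$

If $t'\le1$, then $\nu\le eP$ and $\bar\psi$ is $1$-Lipschitz. By Lemma 3.1(i), its deviation from $\mathbb E\bar\psi$ has exponential tails under $\nu$ at scale $r(0)=O(r/s)$. If $t'>1$, then Lemma 3.1(ii) gives
$$\nu\Big(\varphi_\psi(t')-\bar\psi>\frac{8r(t')}{1+t'}\,u\Big)\le e^{t'}P\big(\psi<\varphi_\psi(t'+u)\big)\le e^{-u}.$$
In either case there is $b=O(r/s)$ such that
$$\log\mathbb E_\nu e^{\theta(\bar\psi-\mathbb E_\nu\bar\psi)}\le b^2\theta^2\qquad\text{for }|\theta|\le1/b.$$
Apply (1.3) with $\theta=\pm\min\{1,\sqrt\chi\}/b$. The left side of (4.6) is then at most $2b(\chi+\sqrt\chi)=O(\gamma r)$, as claimed.

The first inequality of the lemma now follows from (4.6), from $\psi\ge\bar\psi$, and from
$$\mathbb E_\nu\bar\psi\ge M_{t'}(\bar\psi)=M_{t'}(\psi).$$

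For the second, note that $\nu$ has density exactly $e^{t'}$ on $\{g\le\eta\}$, and that $\mathbb E_\nu(g-\eta)_+\le t'/\lambda$. By (2.2),
$$\mathbb E_\nu g=\eta-e^{t'}\mathbb E(\eta-g)_++\mathbb E_\nu(g-\eta)_+\le M_{t'}(g)+t'/\lambda.$$

If $t'>0$, then $P(g\le\eta)<e^{-t'}$, so $\eta\le\varphi_g(t')$. If $t'=0$, then $\bar g=g$ almost surely. In both cases $g\le\bar g+(g-\eta)_+$ almost surely. Moreover, (1.3) gives $\mathbb E_Q(g-\eta)_+\le(\chi+t')/\lambda$. Together with (4.6), these bounds imply
$$\mathbb E_Qg\le M_{t'}(g)+\frac{\chi+2t'}{\lambda}+O(\gamma r)=M_{t'}(g)+O(\gamma r).\qquad\square$$

We can now state the result of this section, for general $L$.

**Theorem 4.1.** *Let Assumption 3.1 hold. For any $x\in\mathcal X$, $t\ge0$ and $\gamma,p\in(0,1/2)$, one can compute an affine function $c$ using $\widetilde O(\gamma^{-8})$ oracle calls and draws such that, with probability at least $1-p$,*

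$$\begin{aligned}c(u)&\ge M_t(G(u,\cdot))-\gamma Lr(t)\quad\text{for all }u\in\mathcal X,\\c(x)&\le M_t(G(x,\cdot))+\gamma Lr(t),\\\|\nabla c\|&\le14Lr(t)/D.\end{aligned} \tag{4.7}$$

*The bound on calls and draws is independent of $t$, $n$, $m$ and $P$.*

*Proof.* Normalize $L=1$ and run Algorithm 4.2, with $p'$ a sufficiently small multiple of $p/\log(1/\gamma)$. By Lemma 3.1(i), $g$ has variance $O(r(0)^2)$ under $P$, so Step 1 needs $\widetilde O(1)$ samples.

On the event of Lemma 4.2, (4.4) gives $W_2(Q,P)\le12r$. Since $g$ and $\kappa$ are $1$-Lipschitz,
$$\mathbb E_Q(g-\mathbb Eg)^2=O(r^2),\qquad(\mathbb E_Q\kappa^2)^{1/2}\le13r.$$
Thus $\widetilde O(\gamma^{-2})$ samples suffice in Step 3, and $\|w\|\le14r/D$.

Concavity in the decision gives $\mathbb E_QG(u,\cdot)\le c(u)+2\gamma r$ for all $u\in\mathcal X$. Also $c(x)\le\mathbb E_Qg+\gamma r$. Lemma 4.3 yields the first two inequalities of (4.7) with error $O(\tilde\gamma r)$. Reducing $\gamma$ by a logarithmic factor gives them as stated.

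Steps 2 and 3 run Algorithm 4.1 a total of $\widetilde O(JN+\gamma^{-2})=\widetilde O(\gamma^{-2})$ times. Each run takes $\widetilde O(\gamma^{-6})$ calls and draws. □

## 5. A subgradient method for the penalized problem

We minimize the function $\vartheta$ of (2.5). As in the modified cutting-plane method of [24], each iteration uses only the most violated cut. The method needs the margin $\delta$, but not the Slater point. A margin can always be decreased, so we may assume $\delta\le L$.

**Algorithm 5.1** (Penalized subgradient method).

*Step 1.* Set $K=LB/(\delta\epsilon)$, $\gamma=1/(100K)$ and $S=\lceil(240K)^2\rceil$. Define $\rho$ and $\omega$ by (2.5). Choose $x_1\in\mathcal X$, compute an estimate $a$ of $\mathbb EG(x_1,\xi)$ within $Lr(0)$, and select $\mathcal T$ by Theorem 3.1.

*Step 2.* For $k=1,\dots,S$, do the following.

(a) For each $t\in\mathcal T$, compute a cut $c_t$ at $x_k$ by Theorem 4.1.

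(b) Among the zero function and the affine functions $\omega+(M_t(Y)-c_t(\cdot))/r(t)$, $t\in\mathcal T$, let $\ell_k$ be one with the largest value at $x_k$.

(c) Compute an estimate $v_k$ of $\mathbb E\nabla_xF(x_k,\xi)$ within $\epsilon/(16D)$, and put $w_k=v_k+\rho\nabla\ell_k$.

(d) Let $x_{k+1}$ be the projection of $x_k-\dfrac{D^2}{30K\epsilon\sqrt S}\,w_k$ onto $\mathcal X$.

*Step 3.* Return $\hat x=S^{-1}\sum_{k=1}^Sx_k$.

The allowed failure probability $p$ is divided equally among the estimates and cuts.

**Theorem 5.1.** *Assume: (a) Assumption 3.1 holds with one of the scales (S1)–(S3); (b) the distribution of $Y$ is known, and draws from $P$ and (3.1) are available; (c) SCQ (2.4) holds with a known margin $\delta\in(0,L]$. Let $0<\epsilon\le B$ and $0<p<1/2$. Then, with probability at least $1-p$, Algorithm 5.1 returns $\hat x\in\mathcal X$ such that $f(\hat x)\le f^*+\epsilon$ and*

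$$\mathbb E(\eta-G(\hat x,\xi))_+\le\mathbb E(\eta-Y)_+\qquad\text{for every }\eta\in\mathbb R.$$

*For an absolute constant $C$, the number of oracle calls and draws is at most*

$$C\,K^{11}\log^C(2K/p),\qquad K=\frac{LB}{\delta\epsilon}.$$

*Proof.* Work on the event that all estimates and cuts succeed. The number $a$ then satisfies the hypothesis of Theorem 3.1, and $\omega\le\delta\le L$. By (4.7) and (3.2),
$$\ell_k(u)\le(h(u)+\omega)_++\gamma L\quad(u\in\mathcal X),\qquad\ell_k(x_k)\ge(h(x_k)+\omega)_+-2\gamma L.$$
Since $\rho L=2K\epsilon$, we have $3\gamma\rho L\le\epsilon/16$. Adding the error in $v_k$ gives

$$\vartheta(x_k)-\vartheta(u)\le w_k^T(x_k-u)+\epsilon/8\qquad(u\in\mathcal X). \tag{5.1}$$

Since $\rho L\ge2B$, we also have
$$\|w_k\|\le\frac{B+\epsilon/16+14\rho L}{D}\le\Gamma:=\frac{30K\epsilon}{D}.$$

The step size is $D/(\Gamma\sqrt S)$. Expanding $\|x_{k+1}-u\|^2$, using that projection is nonexpansive, and summing over $k$, we obtain
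$$\frac1S\sum_{k=1}^Sw_k^T(x_k-u)\le\frac{D\Gamma}{\sqrt S}\le\frac\epsilon8.$$
By (5.1) and convexity, $\vartheta(\hat x)\le\inf_{\mathcal X}\vartheta+\epsilon/4$. Theorem 2.1(ii) now gives feasibility and $\epsilon$-optimality.

There are $O(K^2)$ iterations. Each treats $\widetilde O(K)$ levels at a cost of $\widetilde O(K^8)$ per level. By (M), the objective gradient costs only $\widetilde O(K^2)$ per iteration. □

**Remark 5.1.**

(i) The theorem counts oracle calls and draws in exact arithmetic. The remaining work consists of vector operations, $O(K^2)$ projections onto $\mathcal X$, and the one-time selection of $\mathcal T$. We make no claim about bit complexity.

(ii) In case (S1), the benchmark may instead be a convex $L$-Lipschitz function $Y(\xi)$ given by a first order oracle. Take for $\mathcal T$ a grid on $[0,t_0]$ that is geometric in $1+t$, with $t_0$ as in the proof of Theorem 3.1. Lemma 3.1(iii) now applies to both $G$ and $Y$, and Theorem 4.1 estimates $M_t(Y)$. The bound acquires a factor polylogarithmic in $2+t_0$. For the uniform distribution on a convex body, shrinking the body toward any of its points shows that $t_0=m\log(1/\gamma)$ suffices. The extra dependence on the dimension is then only polylogarithmic.

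## 6. Lower bounds

Algorithm 5.1 chooses its own scenarios, and its analysis uses convexity in $\xi$. Elementary examples show that neither feature can be dropped.

A *sampling method* is an algorithm that calls the oracle only at scenarios from an independent sample of $P$. It may query any number of decisions at each scenario and may know $P$ and $Y$ completely. Sample average approximation and classical stochastic approximation are of this kind.

**Theorem 6.1.** *Let $\mathcal X=[0,1]$, $F(x,\xi)=-x$, $B=1$, $L=2$ and $\epsilon=1/4$, and let $\delta>0$ be a sufficiently small absolute constant. Consider methods that return a feasible $\epsilon$-optimal point with probability at least $2/3$ on every instance satisfying Assumption 3.1 and (2.4) with these constants.*

*(i) Let $P$ be standard normal on $\mathbb R$, with scale (S2). No sampling method succeeds with a sample size bounded independently of the benchmark.*

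*(ii) Let $P$ be uniform on the unit ball of $\mathbb R^m$, with scale (S1). Every sampling method needs at least $e^{m/8}/3$ scenarios in the worst case.*

*(iii) Let $P$ be as in (ii), and replace convexity of $G(x,\cdot)$ by concavity in Assumption 3.1. Every randomized method needs at least $e^{m/8}/3$ oracle calls in the worst case.*

*Proof.* All instances have the form $G(x,\xi)=xg(\xi)$, with $\kappa(\xi)=2\|\xi\|$ and Slater point $x_0=0$. In each part we give two choices of $g$. For the first, feasibility forces $x\le1/2$. For the second, $x=1$ is feasible, so $\epsilon$-optimality forces $x\ge3/4$. When a successful method is run on both with the same randomness, it must therefore receive different oracle answers with probability at least $1/3$.

Part (i). For $c\ge1$, take $Y=\xi/2-c$. Since $M_t(\xi)\le0$ and $M_t(\xi)=-\sqrt{2t}+O(1)$, condition (2.4) holds with a margin independent of $c$.

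For $g(\xi)=\xi$, letting $t\to\infty$ shows that feasibility forces $x\le1/2$. For $g(\xi)=\max\{\xi,-2c\}$, we have $g\ge Y$ pointwise, so $x=1$ is feasible. The two oracles agree when $\xi>-2c$. A sample of size $N$ distinguishes them with probability at most $Ne^{-2c^2}$, and $c$ is arbitrary.

Part (ii). Take $Y\equiv-1/2$, for which (2.4) holds with margin $1/4$. Feasibility now means $x\min_\Xi g\ge-1/2$. Use $g(\xi)=\xi_1$ and $g(\xi)=\max\{\xi_1,-1/2\}$. The oracles differ only on the cap $\{\xi_1\le-1/2\}$. This cap lies in a ball of radius $\sqrt3/2$, so its probability is at most $(3/4)^{m/2}\le e^{-m/8}$.

Part (iii). Keep $Y\equiv-1/2$. Use $g(\xi)=-2(\theta^T\xi-1/2)_+$ with $\|\theta\|=1$, and $g\equiv0$. The oracles agree unless $\theta^T\xi\ge1/2$. For a fixed $\xi\in\Xi$ and a uniformly distributed unit vector $\theta$, this event has probability at most $e^{-m/8}$, by the standard spherical cap bound.

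The run on $g\equiv0$ does not depend on $\theta$. Averaging over $\theta$ shows that, for some $\theta$, a method making $N$ calls distinguishes the two instances with probability at most $Ne^{-m/8}$. □

On all instances in (i) and (ii), the number $K$ is an absolute constant. Algorithm 5.1 therefore solves them, with probability at least $2/3$, using a number of calls and draws bounded by an absolute constant.
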